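# Regret bounds pass from continuous to discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the diffusion limit of online learning is its worst case. Any learner for the limit can be turned into a learner for arbitrary discrete sequences. A second order bound $\psi\sqrt V$ becomes $\psi\sqrt V+O(\psi^2+\log\log V)$, with the same $\psi$, and the variance $V$ may depend on the learner. A bound that is concave in time is preserved exactly. The learner is used as a black box, and nothing depends on the dimension. As consequences, every anytime $\sqrt T$ bound has a second order version with the same leading constant, and the optimal anytime regret on the Euclidean ball is $\gamma\sqrt T$, with $\gamma\approx1.3069$, in every dimension.

## 1 Introduction

Several of the sharpest algorithms for prediction with expert advice were found in continuous time [9, 13, 14, 24], and each then needed its own discretization. The second order bound for NormalHedge of Freund, Harvey, Portella, Qi and Wang [12] is a recent example. Its continuous-time derivation is short. Its discrete-time proof needs a new local form of self-concordance and a burn-in of order $\log N$. That paper closes by asking why algorithms designed against Itô processes succeed on arbitrary sequences. We answer with two general reductions.

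**Variance bounds keep their constant.** Suppose a learner has regret at most $\psi\sqrt V$ when nature takes very small steps. Theorem 3 gives a learner for steps of unit size with regret at most
$$\psi\sqrt V+9\psi^2+2\log\big(2+\log(1+V)\big)+1 .$$
The factor $\psi$ may depend on the comparator. The variance may be centered at the learner's own gain and weighted by a distribution that the learner chooses, such as the curvature distribution of [12]. These weights are read at a point on the segment between consecutive iterates. Countably many variance measures can be handled together.

**Time bounds are unchanged.** Theorem 4 shows that a bound which is concave in time transfers with no error. In particular, the two games have exactly the same achievable anytime $\sqrt T$ bounds, for ordinary, quantile and switching regret alike.

**The method.** We replace each round by a path of small steps with the same endpoint, and run the given learner on that path. A straight path would reveal the outcome early. Our path therefore makes false starts towards other possible outcomes. A fixed point argument then yields one action that is good for every outcome.

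**Related work.** Exact discretizations are known for particular potentials [13, 14, 24], and [25] discretizes a particular variance-adaptive potential. For a fixed horizon, Drenska and Kohn [7] prove convergence to a PDE, and Kobzar, Kohn and Wang [15] bound the error through higher derivatives. Zhang and Ramdas [26] treat all convex Lipschitz targets in one dimension, with error $O(\log T)$. Closest in spirit is Freund [11], who shows that Brownian motion is the optimal adversary for potentials with four positive derivatives. Our reductions need no potential and no regularity.

The problem of second order quantile bounds with a shared variance goes back to [3, 10]. Luo [17] proves such a bound with weights taken one step ahead.

The tools are classical. The paths are a Skorokhod embedding in a discrete form of Walsh's Brownian motion [21]; see [18] for another embedding of vector martingales. Minimax duality is used as in [1, 8]. The fixed point step follows defensive forecasting [4, 20], and the mixture over rates follows [16, 19].

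## 2 Problem setup

**Symbols and notation.** Let $\mathcal U\subset\mathbb R^N$ be compact and convex, and let $\mathcal G$ be the unit ball of a norm $\|\cdot\|$. The range of the game is
$$B=\max\{\langle u-u',g\rangle: u,u'\in\mathcal U,\ g\in\mathcal G\}.$$
Logarithms are natural.

**The game.** In round $j$ the learner picks $p_j\in\mathcal U$, nature reveals $g_j\in\mathcal G$, and the learner gains $\langle p_j,g_j\rangle$. A learner is any map from histories to $\mathcal U$. We write $G_j=g_1+\dots+g_j$.

For experts, $\mathcal U$ is the simplex and $\mathcal G=[-\frac12,\frac12]^N$, so $B=1$. This covers all loss vectors of range at most one, after negating and centering them.

A *comparator* plays $u_1,\dots,u_k$ on consecutive intervals ending at times $0\le t_1\le\dots\le t_k$. Each $u_i$ is a point of $\mathcal U$ or the symbol $*$, which means "copy the learner". Then $\mathrm{Regret}(\mathbf u,\mathbf t)$ is the comparator's gain minus the learner's gain up to time $t_k$. Ordinary regret has $k=1$, and regret on an interval has $\mathbf u=(*,u)$. A comparator without $*$ is called *full*.

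**The diffusion limit.** We use the scaling of [12]. In the game at *resolution* $m$, each step lasts $m^{-2}$ units of time and has gain in $\mathcal G/m$. A learner for this game is denoted $\mathcal A$, and its action after history $h$ is $P_h$.

A bound $\Psi(\mathbf u,\mathbf t)\in[0,\infty]$ is *achievable* if some learner in the discrete game always satisfies it. It is *achievable in the diffusion limit* if, for every $\zeta>0$ and all large $m$, some learner at resolution $m$ always has
$$\mathrm{Regret}(\mathbf u,\mathbf t)\le\Psi(\mathbf u,\mathbf t)+\zeta(1+t_k).$$
No rate of convergence in $m$ is required.

**Definition 1.** A *variance measure* assigns a number $c_h(g,p)\in[0,1]$ to each history $h$, each $g\in\mathcal G$ and each $p\in\mathcal U$. It is even in $g$ and satisfies
$$\big|\sqrt{c_h(g,p)}-\sqrt{c_h(g,p')}\big|\le|\langle p-p',g\rangle|. \tag{1}$$
At resolution $m$, a step $g/m$ after history $h$ adds $c_h(g,P_h)/m^2$ to the cumulative variance $\widehat V$.

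Examples are $c=1$, $c=\|g\|^2$ and, for experts,
$$c_h(g,p)=\mathbb E_{i\sim q_h}\big(g_i-\langle p,g\rangle\big)^2 . \tag{2}$$
A point mass $q_h$ gives the per-expert variance of Squint [16]. The choice $q_h=P_h$ gives the variance over actions, and the curvature distribution gives the variance of [12].

## 3 A random clock in continuous time

This section explains the idea and is not used in the proofs. Let $W(x,t)$ be smooth with bounded first derivatives, and suppose
$$\nabla_xW\in\mathcal U,\qquad \partial_tW+\tfrac12\nabla_x^2W[g,g]\le0\quad\text{for all }g\in\mathcal G. \tag{3}$$
Let $\rho$ be reflecting Brownian motion started at $0$, with local time $L$ at $0$, and let $\tau$ be its hitting time of $1$. Then $\mathbb E\tau=\mathbb EL_\tau=1$. Itô's formula along the path $x+\rho_sg$ gives
$$\mathbb E\,W(x+g,t+\tau)\le W(x,t)+\Big\langle\mathbb E\int_0^\tau\nabla_xW(x,t+s)\,dL_s,\ g\Big\rangle .$$

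The vector in the last term lies in $\mathcal U$. It does not depend on $g$, because $L$ grows only while the path is at $x$. So if $\tau_j$ is a sum of $j$ independent copies of $\tau$, then $\mathbb E\,W(x,\tau_j)$ is a discrete-time potential with no error term. Its action is an average of the continuous-time action over the clock.

Two obstacles remain. First, a general learner remembers the direction $g$, so its action at $x$ can depend on $g$. We hide the direction by choosing a new one at each return to $x$.

Second, these false starts use up variance. If directions are drawn from a law $\nu$, a path ending at $g$ is charged $\frac13c(g)+\frac23\mathbb E_\nu c$ on average. This matches $c(g)$ in expectation, but not on an individual sequence. The next section arranges that any excess variance is paid for by extra gain.

## 4 The shadowing algorithm in discrete time

Assume $B\le1$. Fix $m\ge2$, a learner $\mathcal A$ at resolution $m$, and variance measures $c^1,c^2,\dots$ with weights $w_a>0$ satisfying $\sum_aw_a\le1$.

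**Spider paths.** The spider has a hub and one leg $\{\rho g:0\le\rho\le1\}$ for each $g\in\mathcal G$. We call $\rho$ the height. Leg $g$ is cut into $m(g)$ equal steps.

A *spider path to $g$* starts at the hub. From the hub it steps onto any leg, and elsewhere it moves one step up or down its current leg. It stops on first reaching height $1$, which must happen on leg $g$. Its steps therefore sum to $g$. An *excursion* runs from a departure from the hub to the next return, or to the end of the path.

Except in the proof of Corollary 5 we take $m(g)=m$. For that proof we allow any integers with $\max\{2,m\|g\|\}\le m(g)\le m$, and we charge $c_h(g,P_h)/m(g)^2$ for a step on leg $g$. Sections 6.1–6.3 cover this generality.

The algorithm builds a *shadow path*, whose $j$th block is a spider path to $g_j$ with its hub at $G_{j-1}$. It runs $\mathcal A$ on this path.

**The potential.** Number the steps of the shadow path by $s$. Suppose step $s$ is in block $j$, lies on leg $g$, and follows history $h$. Write it as $y_s=\pm\eta_sg$ with $\eta_s=1/m(g)$, and let $\rho_s$ be the resulting height. Put
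$$d_s=\langle P_h-p_j,y_s\rangle\in[-\tfrac12,\tfrac12],\qquad c_s^a=c_h^a(g,p_j),\qquad \widetilde V^a_s=\sum_{r\le s}c_r^a\eta_r^2 .$$
Let $\bar c_s^a$ be the largest $c_r^a$ among the steps $r\le s$ of the same excursion.

The variance $v_j^a$ of round $j$ is the value of $\bar c_s^a$ at the last step of block $j$. Thus
$$V_T^a:=\sum_{j\le T}v_j^a=\sum_{j\le T}c^a_{h_j^*}(g_j,p_j), \tag{4}$$
where at history $h_j^*$ the shadow path is on the segment from $G_{j-1}$ to $G_j$. If $c^a$ does not depend on the history, this is the usual sum $\sum_jc^a(g_j,p_j)$.

With $\delta_l=2^{-l}$, define
$$\xi_s^{a,l}=\widetilde V_s^a-(1+\delta_l)\big(V_{j-1}^a+\bar c_s^a\rho_s^2\big),$$
$$Z_s=\frac12+\frac12\sum_a\sum_{l\ge0}\frac{w_a}{(l+1)(l+2)}\exp\Big(\frac{\delta_l}{8}\xi_s^{a,l}\Big),\qquad \Phi_s=\frac{Z_s}{\prod_{r\le s}(1-d_r)} .$$
These values do not change when the end of one block is regarded as the hub of the next, at height $0$. Let $\Phi^{(j)}$ be the value at the end of block $j$. Initially every $\xi^{a,l}$ is $0$, so $\Phi^{(0)}\le1$.

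Let $\kappa_j=\exp(2^{-j}/8)$, and choose $n_j$ with $1-(1-4^{-m})^{\lfloor n_j/m\rfloor}\ge1/\kappa_j$.

> **Shadow$(\mathcal A)$.** For $j=1,2,\dots$:
>
> 1. Let $J_j(p,g)$ be the infimum of $\Phi^{(j)}$, computed with $p_j=p$, over spider paths to $g$ with at most $n_j$ steps.
> 2. Play $p_j$ such that $J_j(p_j,g)\le\kappa_j\Phi^{(j-1)}$ for all $g\in\mathcal G$.
> 3. Observe $g_j$. Append a spider path to $g_j$ for which $\Phi^{(j)}\le\kappa_j^2\Phi^{(j-1)}$.
> 4. Set $V_j^a=V_{j-1}^a+v_j^a$ for each $a$.

**Lemma 2.** *The action in line 2 exists.*

The proof is in Section 6.2. Line 3 is then possible because $\kappa_j>1$.

## 5 Main results

Let $\widehat V_T^a$ be the variance accumulated by $\mathcal A$ on the first $T$ blocks, and put
$$\iota_a=\log(1/w_a)+2\log\big(2+\log(1+V_T^a)\big).$$

**Theorem 3 (Variance bounds).** *Let $B\le1$, and let $\mathcal A$ be any learner at any resolution $m\ge2$. For every gain sequence and every $T$ there is $S_T\ge0$ such that*
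$$\text{gain of Shadow}(\mathcal A)=\text{gain of }\mathcal A\text{ on the shadow path}+S_T-1,$$
$$\sqrt{\widehat V_T^a}\le\sqrt{V_T^a}+6\sqrt{S_T+\iota_a}\qquad\text{for all }a. \tag{5}$$
*In particular, consider a full comparator for the $T$ rounds. If the regret of $\mathcal A$ against it on the shadow path is at most $b+\psi\sqrt{\widehat V^a_T}$, with $\psi\ge0$, then the regret of Shadow$(\mathcal A)$ is at most*
$$b+\psi\sqrt{V_T^a}+9\psi^2+\iota_a+1 . \tag{6}$$

The algorithm does not use $b$, $\psi$ or $a$. All three may depend on the comparator and on the sequence.

Call $\Psi$ *concave* if, for each $\mathbf u$, the function $\Psi(\mathbf u,\cdot)$ is either identically infinite or finite and concave.

**Theorem 4 (Time bounds).** *If $\Psi$ is concave and achievable in the diffusion limit, then it is achievable. If also $\Psi(\mathbf u,r^2\mathbf t)=r\Psi(\mathbf u,\mathbf t)$ for all $r>0$, the converse holds.*

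The equivalence covers anytime bounds $\psi(u)\sqrt t$, switching bounds $\psi(\mathbf u)\sqrt{t_k}$, and interval bounds $\psi(u)\sqrt{(t_2-t_1)\log(et_2/(t_2-t_1))}$.

Some hypothesis on $\Psi$ is needed. For $\mathcal U=\mathcal G=[-1,1]$ and a known horizon of $1$, the diffusion limit has regret $\sqrt{2/\pi}$ [5], while one discrete round forces regret $1$.

**Scaling time.** Theorem 3 also gives a statement about discrete games alone.

**Corollary 5.** *Let $B\le1$. Suppose some learner has regret at most $\psi(\mathbf u)\sqrt T$ for all $T$ and all full comparators. Then another learner has regret at most*
$$\psi(\mathbf u)\sqrt{V_T}+9\psi(\mathbf u)^2+2\log\big(2+\log(1+V_T)\big)+1,\qquad V_T=\sum_{j\le T}\|g_j\|^2 .$$

**An exact minimax constant.** Define
$$F(z)=z\int_0^ze^{y^2/2}\,dy-e^{z^2/2},$$
and let $\gamma\approx1.3069$ be its positive root. Harvey, Liaw, Perkins and Randhawa [13] proved that the optimal anytime regret for two experts with losses in $[0,1]$ is $\frac\gamma2\sqrt T$. Equivalently, it is $\gamma\sqrt T$ for $\mathcal U=\mathcal G=[-1,1]$.

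**Corollary 6.** *Let $\mathcal U=\mathcal G$ be the Euclidean unit ball in any dimension. Some learner has regret at most $\gamma\sqrt T$ for all $T$, and no smaller constant is possible. Another has regret at most $\gamma\sqrt{V_T}+4\log(2+\log(1+V_T))+10$, where $V_T=\sum_{j\le T}\|g_j\|_2^2$.*

The standard analysis of dual averaging gives about $\sqrt{2T}$. The constant $\gamma$ comes from Davis [6], and Wang [22] extended his inequality to conditionally symmetric martingales in Hilbert space.

**The curvature variance.** The function $\phi(x,t)=\sqrt t\,F(x/\sqrt t)$ solves the backward heat equation [13, 14, 24]. Its second derivative in $x$ is the NormalHedge potential of [12]. Let $\mathrm{Regret}_\epsilon$ be the regret to the $\lceil\epsilon N\rceil$th best expert. Define $\lambda_\epsilon\ge0$ by $F(\lambda_\epsilon)=1/\epsilon-1$, so that $\lambda_\epsilon\sim\sqrt{2\log(1/\epsilon)}$ as $\epsilon\to0$.

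**Corollary 7.** *For every $\beta\in(0,1]$ there is a learner such that, for all $T$ and $\epsilon$,*
$$\mathrm{Regret}_\epsilon(T)\le\lambda_\epsilon\sqrt{(1+\beta)V_T}+18\lambda_\epsilon^2+\lambda_\epsilon+2\log\big(2+\log(1+V_T)\big)+1 .$$
*Here $V_T$ is given by (2) and (4), and $q_h$ is the curvature distribution of $\phi$ for the simulated learner.*

This bound has no term in $N$. It is not formally comparable with the bound of [12], which uses another potential and fixes its weights before each round.

**When can the weights be fixed in advance?** Suppose $c_{h'}\le(1+\beta)c_h$ whenever $h'$ extends $h$, their total gains differ by an element of $\mathcal G$, and $\widehat V$ grows by at most $K$ between them. Let $V_T^\circ$ be the sum (4) with each history taken at the start of its block. At most $\widehat V_T/K$ blocks add more than $K$ to $\widehat V$, so $V_T\le(1+\beta)V_T^\circ+\widehat V_T/K$. Then (5) gives
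$$(1-K^{-1/2})\sqrt{\widehat V_T}\le\sqrt{(1+\beta)V_T^\circ}+6\sqrt{S_T+\iota}.$$
So slowly varying weights can be announced in advance, at the cost of a factor close to one.

**An additive term is necessary.** Consider $N$ experts with $c^i=g_i^2$ and $w_i=1/N$. At high resolution, Prod [2] with the doubling trick has regret $O(\sqrt{\log N})\,(1+\max_i\sqrt{\widehat V^i})$. Theorem 3 adds $O(\log N)$ to this when the variances are bounded. That order cannot be improved.

**Proposition 8 (Lower bound).** *Let $N\ge8$. Every learner has regret at least $\frac18\log N-1$ on some sequence with $\max_i\sum_jg_{j,i}^2\le1$.*

The corollaries and Proposition 8 are proved in the appendices.

## 6 Controlling the shadow path

### 6.1 One step of the path

**Lemma 9.** *If step $s$ leaves the hub, then $Z_s\le Z_{s-1}$. Otherwise, the values $Z_s^+$ and $Z_s^-$ after a step up or down satisfy $\frac12(Z_s^++Z_s^-)\le Z_{s-1}$.*

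*Proof.* Fix $a$ and $l$, and drop them from the notation. Let $\rho$ be the height before the step, and write $\rho_s=\rho+\sigma\eta$ with $\sigma=\pm1$. The number $\bar c=\bar c_s$ does not depend on $\sigma$, and $c_s\le\bar c\le1$. If $\rho>0$, the previous step is in the same excursion, so $\bar c_{s-1}\le\bar c$. Whether or not $\rho>0$, it follows that
$$\xi_s-\xi_{s-1}\le c_s\eta^2-(1+\delta)\bar c\,(2\sigma\rho\eta+\eta^2)\le-\delta\bar c\eta^2-2(1+\delta)\bar c\rho\eta\,\sigma .$$
At the hub this is nonpositive. Elsewhere, use $2(1+\delta)\rho\le4$ and $\cosh y\le e^{y^2/2}$ to get
$$\frac12\sum_{\sigma=\pm1}e^{\delta(\xi_s-\xi_{s-1})/8}\le e^{-\delta^2\bar c\eta^2/8}\cosh(\delta\bar c\eta/2)\le e^{\delta^2\eta^2(\bar c^2-\bar c)/8}\le1 .$$
Now sum over $a$ and $l$. ∎

### 6.2 Proof of Lemma 2: the fixed point

On paths with at most $n_j$ steps, the quantities $d_s$, $c_s^a$ and $\bar c_s^a$ of block $j$ are bounded and Lipschitz in $p$. The bounds are uniform in the path and in $a$, by (1). Also $1-d_s\ge\frac12$. Hence $\Phi^{(j)}$ is Lipschitz in $p$ uniformly in the path, and $J_j(\cdot,g)$ is continuous.

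Fix a finite set $\mathcal F\subset\mathcal G$. By Kakutani's theorem there are $p\in\mathcal U$ and a distribution $\nu$ on $\mathcal F$ such that

- (a) $p$ maximizes $\langle\,\cdot\,,\mathbb E_{g\sim\nu}[g/m(g)]\rangle$ over $\mathcal U$;
- (b) $\nu$ is supported on the maximizers of $J_j(p,\cdot)$ over $\mathcal F$.

The theorem applies because both best-response maps have closed graphs and nonempty convex values.

Set $p_j=p$ and generate a random spider path as follows.

At the hub, (a) gives $\mathbb E_\nu\langle P_h-p,g/m(g)\rangle\le0$. So some leg in the support of $\nu$ has $d_s\le0$. Take such a leg. By Lemma 9, $\Phi_s\le\Phi_{s-1}$.

Away from the hub, the two possible steps have opposite values of $d_s$. Take each with probability $(1-d_s)/2$. This cancels the new factor in the denominator of $\Phi_s$, so by Lemma 9,
$$\mathbb E[\Phi_s\mid\text{past}]=\Phi_{s-1}\,\frac{Z_s^++Z_s^-}{2Z_{s-1}}\le\Phi_{s-1}.$$

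Thus $\Phi$ is a nonnegative supermartingale. Each step goes up with probability at least $\frac14$, and $m$ consecutive steps up end the path. So the path ends within $n_j$ steps with probability at least $1/\kappa_j$. By optional stopping, some path that ends within $n_j$ steps has $\Phi^{(j)}\le\kappa_j\Phi^{(j-1)}$.

That path ends on a leg $g$ in the support of $\nu$. By (b),
$$\max_{g'\in\mathcal F}J_j(p,g')=J_j(p,g)\le\kappa_j\Phi^{(j-1)} .$$
The closed sets $\{p\in\mathcal U:J_j(p,g)\le\kappa_j\Phi^{(j-1)}\}$, indexed by $g\in\mathcal G$, therefore have the finite intersection property. Since $\mathcal U$ is compact, they have a common point. ∎

### 6.3 Proof of Theorem 3

All sums below run over the steps of the first $T$ blocks. Put $S_T=1-\sum_sd_s$. The steps of block $j$ sum to $g_j$, so $\sum_sd_s$ is the gain of $\mathcal A$ minus the gain of Shadow$(\mathcal A)$. This is the first identity of the theorem.

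Line 3 gives $\Phi^{(T)}\le\prod_j\kappa_j^2\le e^{1/4}$. For $|d|\le\frac12$ we have $-\log(1-d)\ge d+d^2/3$. Taking logarithms and using $\frac14+\log2<1$, we obtain
$$\frac13\sum_sd_s^2+\log(2Z)\le S_T, \tag{7}$$
where $Z$ is evaluated at the end of block $T$. Both terms on the left are nonnegative, so $S_T\ge0$.

Fix $a$. Write $V=V_T^a$, let $\widetilde V$ be the final value of $\widetilde V^a_s$, and put $Q=S_T+\iota_a\ge1$. Let $l\ge0$ be the smallest integer with $4^l\ge V/(8Q)$. If $l\ge1$, then $4^l<V/(2Q)$. In all cases $l\le\log(1+V)$, and so
$$\log\frac{(l+1)(l+2)}{w_a}\le\iota_a .$$
Keeping only the term $(a,l)$ of $Z$ in (7) gives
$$\widetilde V\le(1+\delta_l)V+8Q/\delta_l .$$
By the choice of $l$, we have $\delta_lV\le\sqrt{8QV}$ and $8Q/\delta_l\le\max\{8Q,2\sqrt{8QV}\}$. Therefore
$$\widetilde V\le V+3\sqrt{8QV}+8Q\le\big(\sqrt V+\sqrt{18Q}\big)^2 .$$

By (1), the square root of the amount that step $s$ adds to $\widehat V^a$ is at most $\eta_s\sqrt{c_s^a}+|d_s|$. Minkowski's inequality and (7) now give
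$$\sqrt{\widehat V^a_T}\le\sqrt{\widetilde V}+\sqrt{3S_T}\le\sqrt V+(\sqrt{18}+\sqrt3)\sqrt Q\le\sqrt V+6\sqrt Q .$$
This is (5).

A full comparator has the same gain on the shadow path as on the real sequence. So the regret of Shadow$(\mathcal A)$ is at most $b+\psi\sqrt V+6\psi\sqrt Q+1-S_T$. Since $6\psi\sqrt Q\le9\psi^2+S_T+\iota_a$, we obtain (6). ∎

### 6.4 Proof of Theorem 4

**Lemma 10 (Compactness).** *Suppose achievable bounds $\Psi_n$, which may depend on the gain sequence, decrease pointwise to $\Psi$. Then $\Psi$ is achievable.*

*Proof.* The set of learners is a product of copies of $\mathcal U$, so it is compact. Each regret inequality is a closed condition on finitely many actions. The learners achieving $\Psi_n$ thus form nested nonempty closed sets, and these have a common point. ∎

Fix a learner $\mathcal A$ at resolution $m$. Let $R$ be the absolute value of a simple random walk started at $0$, and let $n$ be its hitting time of $m$. The process $R_s^2-s$ is a martingale, and so is $R_s$ minus the number of departures from $0$. By optional stopping, $\mathbb En=m^2$, and the expected number of departures is $m$.

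For a history $h$, let $I_h(g,n)$ be the infimum of the gain of $\mathcal A$, after $h$, over spider paths to $g$ with exactly $n$ steps. Such a path exists for every possible value of $n$, and $|I_h(g,n)|=O(n)$. Put $f_h(g)=\mathbb E\,I_h(g,n)$.

**Lemma 11.** *There is $p_h\in\mathcal U$ with $f_h(g)\le\langle p_h,g\rangle$ for all $g\in\mathcal G$.*

*Proof.* Let $\nu$ be a distribution on a finite set $\mathcal F\subset\mathcal G$, with mean $\bar g$. Run a spider path with height $R/m$, drawing the leg independently from $\nu$ at each departure from the hub. The final leg has law $\nu$ and is independent of $n$. Hence $\mathbb E_\nu f_h$ is at most the expected gain of $\mathcal A$ on this path.

A step has conditional mean $\bar g/m$ at the hub and $0$ elsewhere. There are $m$ departures in expectation, so
$$\mathbb E_\nu f_h\le\max_{p\in\mathcal U}\langle p,\bar g\rangle .$$
By the minimax theorem, one $p$ works for all $g\in\mathcal F$. Compactness of $\mathcal U$ extends this to $\mathcal G$. ∎

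Now suppose $\mathcal A$ satisfies $\Psi$ with slack $\zeta(1+t_k)$. Take independent copies $n^{(1)},n^{(2)},\dots$ of $n$. Starting from the empty history $h_0$, obtain $h_j$ by appending to $h_{j-1}$ a spider path to $g_j$ with $n^{(j)}$ steps. Choose this path, by a fixed rule, to have gain within $\zeta$ of $I_{h_{j-1}}(g_j,n^{(j)})$.

The discrete learner plays
$$p_j=\mathbb E\,p_{h_{j-1}} .$$
This is a countable average, and it depends only on $g_1,\dots,g_{j-1}$. By Lemma 11, the expected gain of $\mathcal A$ in block $j$ is at most $\langle p_j,g_j\rangle+\zeta$.

Block $j$ ends at time $\tau_j=m^{-2}(n^{(1)}+\dots+n^{(j)})$, and $\mathbb E\tau_j=j$. For integer times $\mathbf t$, write $\tau_{\mathbf t}=(\tau_{t_1},\dots,\tau_{t_k})$. Then
$$\begin{aligned}\mathrm{Regret}(\mathbf u,\mathbf t)&\le\mathbb E\,\mathrm{Regret}^{\mathcal A}(\mathbf u,\tau_{\mathbf t})+\zeta t_k\\&\le\mathbb E\,\Psi(\mathbf u,\tau_{\mathbf t})+\zeta(1+2t_k)\\&\le\Psi(\mathbf u,\mathbf t)+\zeta(1+2t_k),\end{aligned}$$
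where the last step is Jensen's inequality. Lemma 10 removes $\zeta$.

For the converse, run the discrete learner at resolution $m$ on gains multiplied by $m$. Its regret is at most $\Psi(\mathbf u,m^2\mathbf t)/m=\Psi(\mathbf u,\mathbf t)$. ∎

## 7 Limitations and open problems

1. Both reductions search over paths and are not computationally efficient. For time bounds proved by a potential, the average in Section 3 is an explicit substitute. We have no such formula for variance bounds.
2. Weights chosen by the learner are read inside the round, unless they vary slowly. We do not know the best general result when arbitrary weights must be announced in advance.
3. We do not know whether the $\log\log V_T$ term in (6) is necessary.

## A Proofs of the corollaries

### A.1 Proof of Corollary 5: scaling time

Run the given learner at resolution $m$ on gains multiplied by $m$. Its regret at time $t$ is at most $\psi(\mathbf u)\sqrt t$.

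Take $m(g)=\max\{2,\lceil m\|g\|\rceil\}$ and the single variance measure $c(g)=m(g)^2/m^2$, with weight $1$. Every step is charged $m^{-2}$, so $\widehat V$ is the elapsed time. Moreover $c(g)\le(\|g\|+2/m)^2$.

Theorem 3 therefore gives the claimed bound with $\sum_j(\|g_j\|+2/m)^2$ in place of $V_T$. Let $m\to\infty$ and apply Lemma 10. ∎

### A.2 Proof of Corollary 6: the Euclidean ball

We have $F'(z)=\int_0^ze^{y^2/2}dy$ and $F''(z)=e^{z^2/2}=zF'(z)-F(z)$. Define
$$H(z)=\begin{cases}F(z)/F'(\gamma),&0\le z\le\gamma,\\ z-\gamma,&z\ge\gamma,\end{cases}\qquad W(x,t)=\sqrt t\,H\big(\|x\|_2/\sqrt t\big).$$
The function $H$ is convex, and $H'$ is Lipschitz with values in $[0,1]$. Hence $\nabla_xW\in\mathcal U$, $W(0,t)\le0$, and $W(x,t)\ge\|x\|_2-\gamma\sqrt t$.

We compare radial and tangential curvature, as in [22, 23]. With $z=\|x\|_2/\sqrt t$, the eigenvalues of $\sqrt t\,\nabla_x^2W$ are $H''(z)$ and $H'(z)/z$. Also $-2\sqrt t\,\partial_tW=zH'-H$.

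- For $z<\gamma$, we have $zH'-H=H''\ge H'/z$, because $H''$ is increasing there.
- For $z>\gamma$, we have $zH'-H=\gamma\ge1/z=H'/z$, and $H''=0$.

So (3) holds almost everywhere. Since $W$ has a locally Lipschitz gradient for $t>0$, it also holds in the weak sense.

Let $W_\sigma(x,t)=\mathbb E\,W(x+\sigma X,t+\sigma Y)$, where $(X,Y)$ has a smooth density supported in $\mathcal U\times[1,2]$. Then $W_\sigma$ satisfies (3) for all $t\ge0$. Its derivatives of orders one to three are bounded, because $W$ is Lipschitz on $t\ge\sigma/2$.

At resolution $m$, play $\nabla_xW_\sigma$ at the current total gain and time. By Taylor's theorem, $W_\sigma$ grows in each step by at most the learner's gain plus $O_\sigma(m^{-3})$. We also have $W_\sigma(0,0)\le\sigma$ and $W_\sigma(x,t)\ge\|x\|_2-\sigma-\gamma\sqrt{t+2\sigma}$. So the regret at time $t$ is at most
$$\gamma\sqrt t+\gamma\sqrt{2\sigma}+2\sigma+O_\sigma(t/m).$$
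Thus $\gamma\sqrt t$ is achievable in the diffusion limit, and Theorem 4 applies. Restricting the gains to a line reduces optimality to [13].

For the last claim, apply Corollary 5 to $\mathcal U/2$ with $\psi=\gamma/2$, and use $\frac92\gamma^2+2<10$. ∎

### A.3 Proof of Corollary 7: the curvature variance

Define $\mathcal A$ as follows. Let $x$ be its regret vector, and let $t=\beta+(1+\beta)\widehat V$. Take
$$P_i\propto\partial_x\phi(x_i^+,t),\qquad q_i\propto\partial_{xx}\phi(x_i^+,t)=t^{-1/2}e^{(x_i^+)^2/2t},$$
with $P$ arbitrary if all its weights vanish. We show by induction that $\sum_i\phi(x_i^+,t)\le0$, provided $m$ is large in terms of $N$ and $\beta$. This holds initially.

Since $F\ge-1$, the hypothesis gives $x_i^+\le\lambda_{1/N}\sqrt t$. On the region $|x|\le\lambda_{1/N}\sqrt t+1$, $t\ge\beta$, the function $\log\partial_{xx}\phi$ has bounded gradient. A step has $|\Delta x_i|\le1/m$ and $\Delta t\le2/m^2$. It therefore changes $\partial_{xx}\phi$ by a factor of at most $e^{C/m}$, where $C=C(N,\beta)$.

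The function $\phi$ is even and increasing in $|x|$, and $(x_i+\Delta x_i)^+\le|x_i^++\Delta x_i|$. Expand $\phi(x_i^++\Delta x_i,t+\Delta t)$ first in $x$ and then in $t$. The linear terms cancel by the choice of $P$. Using $\partial_t\phi=-\frac12\partial_{xx}\phi$, the total potential grows by at most
$$\frac12\sum_i\partial_{xx}\phi(x_i^+,t)\Big(e^{C/m}(\Delta x_i)^2-e^{-C/m}\Delta t\Big).$$
Since $\Delta t=(1+\beta)\mathbb E_{i\sim q}(\Delta x_i)^2$, this is nonpositive once $e^{2C/m}\le1+\beta$. The induction is complete.

Using $F\ge-1$ again, the $\epsilon$-quantile regret of $\mathcal A$ is at most
$$\lambda_\epsilon\sqrt t\le\lambda_\epsilon+\lambda_\epsilon\sqrt{(1+\beta)\widehat V}.$$
Apply Theorem 3 with $b=\lambda_\epsilon$, $\psi=\lambda_\epsilon\sqrt{1+\beta}$ and one variance measure of weight $1$. ∎

## B Proof of Proposition 8 (Lower bound)

Let $\delta=1/\log N\le\frac12$ and $T=\lfloor(\log N)^2/2\rfloor$. All experts start alive. In each round, independently, a live expert gains $\delta/2$ with probability $1-\delta$. Otherwise it gains $-(1-\delta)/2$ and dies. Dead experts gain $0$.

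Every realization has $\sum_jg_{j,i}^2\le\frac14+T\delta^2/4\le1$ for all $i$. All gains have conditional mean zero, so every learner has expected gain zero.

An expert survives with probability $(1-\delta)^T\ge e^{-2\delta T}\ge1/N$. Hence some expert survives with probability at least $1-1/e>\frac12$. A survivor gains $T\delta/2\ge(\log N-1)/4$, and every expert gains at least $-\frac12$. The expected regret is therefore at least $\frac18\log N-1$, so some realization has at least this regret. ∎
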